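# Inverse Sensitivity Analysis of Deep Neural Networks: The Flat Directions of the Solution Set Reveal the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-valued sensitivity analysis studies how the solution set of an overparameterized network responds to its training data. We solve the inverse problem: the tangent space of the solution set at one trained model determines all $n$ training inputs. Consider fully connected networks of any fixed depth with $p$ parameters, large input dimension and widths, and tanh, sigmoid, softplus, SiLU or GELU activation. For almost all data, the inputs can be computed exactly from this tangent space in polynomial time whenever $n\le(1-\varepsilon)p$. The constant $1$ is optimal. For tanh networks with inputs in $\mathbb R^d$, the data are determined if $p\ge n+d+1$ and are not determined if $p\le n+d-1$. These results hold at almost every interpolating solution reached by gradient flow. They imply that $n$ influence estimates, or $n$ Hessian-vector products, disclose the training set. For deep ReLU networks we give a second algorithm, which needs only $O(n\log n)$ first-layer parameters for Gaussian data and weights. For one hidden layer we also bound the Lipschitz modulus of the inverse map.

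## 1 Introduction

The standard tool for relating a model to its training data is the influence function [2], which inverts the Hessian of the loss. An overparameterized network has a singular Hessian and a continuum of minimizers. Wang, Wang and Ban [1] therefore proposed to study the solution set as a whole.

Let $f(u,w)$ be a scalar network with input $u\in\mathbb R^d$ and parameters $w\in\mathbb R^p$. Given inputs $x=(x_1,\dots,x_n)$ and labels $y$, let $L=\frac1{2n}\sum_i(f(x_i,w)-y_i)^2$. When the data can be fitted, the solution set is
$$S(x,y)=\{w: f(x_i,w)=y_i\text{ for all }i\}.$$
The work [1] seeks upper bounds on how far this set moves with $x$, and estimates the motion by a graphical derivative.

Upper bounds leave a basic question open: how much of the data does the solution set retain? There is reason to expect little. A sample has $d+1$ coordinates but imposes only one equation. The weights themselves cannot retain the inputs when $p<nd$, since a continuous map $\mathbb R^{nd}\to\mathbb R^p$ is then injective on no open set. Indeed, $p\approx nd$ has been identified as the size at which reconstruction from weights begins [5].

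We show that the solution set retains everything almost as soon as it has positive dimension. Its tangent space at a single point is enough, and the data can be extracted efficiently. This tangent space is the object that a set-valued sensitivity analysis computes.

Our contributions are the following.

1) For smooth deep networks, we recover all inputs from the tangent space in polynomial time at any overparameterization ratio $p/n$ bounded above $1$ (Theorem 1).

2) We locate the identifiability threshold to within one sample (Theorem 2). Both results apply to trained networks and to the outputs of influence estimators (Theorem 3 and Corollary 5).

3) For ReLU networks of any depth, we give a criterion for recovery, with a Lipschitz bound for the inverse map. We verify the criterion at nearly linear size (Theorems 6 and 7).

## 2 Preliminary knowledge

**Definition 1 (Graphical derivative [3]).** With $y$ fixed and $w\in S(x,y)$, the set $DS(x\mid w)(\Delta x)$ consists of the $v$ such that $(\Delta x,v)$ is tangent to the graph of $S(\cdot,y)$ at $(x,w)$.

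**Definition 2 (Normal space).** Write $g(u)=\nabla_wf(u,w)$ and $g_i=g(x_i)$. The normal space is
$$N=N(x,w)=\operatorname{span}\{g_1,\dots,g_n\}.$$
The vectors of $N^\perp$ are the *flat directions*.

Let $J$ have rows $g_i^\top$. If they are independent and $w\in S(x,y)$, the implicit function theorem gives
$$DS(x\mid w)(\Delta x)=\{v:Jv=-c\},\qquad c_i=\nabla_uf(x_i,w)\cdot\Delta x_i. \tag{1}$$
Also $\nabla_w^2L=J^\top J/n$. Hence
$$N^\perp=DS(x\mid w)(0)=T_wS(x,y)=\ker\nabla^2_wL .$$
Our algorithms receive an arbitrary basis of $N$, or equivalently of $N^\perp$. They do not receive the individual $g_i$.

**Remark.** At zero loss, all first derivatives of $\nabla_wL$ lie in $N$. So the full-rank Assumption 2 of [1] fails when $n<p$, and we use no theorem of that paper.

**Definition 3 (Functional dimension).** Let $r(w)=\dim\operatorname{span}\{g(u):u\in\mathbb R^d\}$.

"Almost every" (a.e.) refers to Lebesgue measure. As in [11, 12], running times refer to exact real arithmetic, with one eigendecomposition allowed.

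## 3 Reconstruction property of Deep Fully Connected Neural Networks

The network has $H$ hidden layers of widths $m_1,\dots,m_H$, and $m_0=d$:
$$u^{(0)}=u,\qquad u^{(h)}=\sigma\big(W^{(h)}u^{(h-1)}+b^{(h)}\big),\qquad f(u,w)=a^\top u^{(H)}+a_0 .$$
The vector $w$ contains all weights and biases.

**Assumption 1.** The activation $\sigma$ is real analytic on $\mathbb R$, and
$$\max_{[-4\tau,-3\tau]}|\sigma'|\Big/\min_{[-2\tau,-\tau]}|\sigma'|\longrightarrow0\qquad(\tau\to\infty).$$

This holds for tanh, sigmoid, softplus, SiLU and GELU. As $t\to-\infty$, their derivatives have magnitudes of order $e^{2t}$, $e^t$, $e^t$, $|t|e^t$ and $|t|e^{-t^2/2}$, respectively.

**Theorem 1 (Polynomial-time reconstruction).** Let Assumption 1 hold and let $0<\varepsilon<1$. Suppose that $m_0,\dots,m_H\ge54H/\varepsilon^2$ and
$$n\le(1-\varepsilon)p .$$
For a.e. $(x,w)$, Algorithm 1 with $s=\lceil8H/\varepsilon\rceil$, given any basis of $N(x,w)$, returns $\{x_1,\dots,x_n\}$ with probability one. It takes $p^{O(H/\varepsilon)}$ operations.

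Proof: see Appendix A.

Besides $N$, the algorithm needs only the layer sizes. If the model is also known, the labels follow from $y_i=f(x_i,w)$. Since $r(w)\le p$, the next theorem shows that no method can go beyond $n=p-d$.

**Theorem 2 (Threshold).** Let $\sigma$ be real analytic. Fix $w$ with $f(\cdot,w)$ nonconstant, and put $r=r(w)$. For a.e. $x$:

(a) If $n\le r-d-1$, then $\{u:g(u)\in N(x,w)\}=\{x_1,\dots,x_n\}$. Thus no other set of inputs has the same normal space at $w$.

(b) If $n\le r-d$, the map $x'\mapsto N(x',w)$ into the Grassmannian is bi-Lipschitz near $x$.

(c) If $n\ge r-d+1$, a continuum of data sets fitted by $w$ have the same normal space as $x$.

Proof: see Appendix B.

For tanh, Grohs and Trödler [16, Theorem 1.3] prove that $r(w)=p$ outside a finite union of proper linear subspaces. This gives the threshold stated in the abstract.

Trained weights depend on the data, so they might conceivably lie in the exceptional sets. The next theorem excludes this.

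**Theorem 3 (Trained networks).** Let $\sigma$ be real analytic and let $Z$ be a null set of pairs $(x,w)$. For a.e. data set $(x,y)$:

(a) $S(x,y)$ is empty or a manifold of dimension $p-n$, and $(x,w)\notin Z$ for almost every $w$ on it.

(b) For a.e. initialization, if gradient flow on $L$ converges to $w_\infty\in S(x,y)$, then $(x,w_\infty)\notin Z$.

Proof: see Appendix B.

## 4 Inverse sensitivity analysis for the solution set

By backpropagation, each weight block of $g(u)$ has rank at most one:
$$\frac{\partial f}{\partial W^{(h)}}=\delta^{(h)}(u)\,u^{(h-1)\top},\qquad \delta^{(h)}=\frac{\partial f}{\partial b^{(h)}}. \tag{2}$$
We therefore look for the vectors of $N$ whose blocks have vanishing $2\times2$ minors. Call all input coordinates, and the first $m_h-2$ neurons of each hidden layer, *core units*. The *core block* of layer $h$ consists of the entries of $W^{(h)}$ that join two core units.

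**Algorithm 1 (Reconstruction from the normal space).**

**Input:** a matrix $E\in\mathbb R^{p\times n}$ whose columns form a basis of $N$, and an integer $s$.

**Output:** the training inputs.

1. Substitute $E\xi$ into every $2\times2$ minor of every core block. Multiply these quadrics in $\xi\in\mathbb R^n$ by all monomials of degree $s-2$.
2. Compute the space $\mathcal L$ of linear functionals on degree-$s$ forms that annihilate all these products.
3. Draw independent Gaussian elements $\Lambda,\Lambda'\in\mathcal L$ and a Gaussian linear form $\ell$. Put $M_{jk}=\Lambda(\ell^{s-2}\xi_j\xi_k)$ and $M'_{jk}=\Lambda'(\ell^{s-2}\xi_j\xi_k)$.
4. For each eigendirection $\xi$ of $M'M^{-1}$, form $E\xi$. Choose a nonzero entry of its $b^{(1)}$ block, and output the corresponding row of its $W^{(1)}$ block divided by that entry.

The analysis faces two obstacles. First, when $n$ is close to $p$, the projection of $N$ onto any one core block can be the entire matrix space, so the layers must be used together. Second, the factors in (2) cannot be varied independently. All of them are functions of one input, and they fill only a null subset of the possible factors. Theorems about generic rank-one matrices therefore do not apply. The next theorem requires only that the gradients span the ambient space.

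**Theorem 4.** Let $V=\bigoplus_{h=1}^H\mathbb R^{A_h\times B_h}$ and $P=\dim V$. Let $\alpha_h,\beta_h$ be real analytic maps on $\mathbb R^d$ such that the values of
$$\gamma(u)=\big(\alpha_h(u)\beta_h(u)^\top\big)_{h\le H}$$
span $V$. Suppose that $2\le s\le\min_h\min(A_h,B_h)$ and
$$n\le\sum_h(A_h-s)(B_h-s),\qquad s(P-n)\ge eH\sum_h(A_h+s)(B_h+s). \tag{3}$$
Let $I$ be the degree-$s$ part of the ideal generated by the $2\times2$ minors of the blocks. For a.e. $x$, the vectors $\gamma(x_i)$ are independent, and
$$I(x):=\Big\{F\Big(\sum_it_i\gamma(x_i)\Big):F\in I\Big\}\subset\mathbb R[t_1,\dots,t_n]$$
is the span of all degree-$s$ monomials other than $t_1^s,\dots,t_n^s$.

Proof: see Appendix A.

The usual outputs of a sensitivity analysis supply the input of Algorithm 1.

**Corollary 5.** Under the hypotheses of Theorem 1, for a.e. $(x,w)$ with $y_i=f(x_i,w)$, each of the following almost surely reveals all training inputs in polynomial time. Here "random" means independent with a density.

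(a) The products of $\nabla_w^2L$ with $n$ random vectors.

(b) The estimates $\Delta w=-(\nabla_w^2L)^\dagger\nabla_x\nabla_wL\,\Delta x$ of [1] for $n$ random $\Delta x\in\mathbb R^{nd}$. The perturbations need not be disclosed.

(c) The model, the record $(x_1,y_1)$, and the Gauss–Newton updates at $w$ for $n-1$ known random replacements of $x_1$ within an arbitrarily small ball.

Proof: see Appendix B.

In (c), the update is the least-norm solution of the linearized interpolation equations. A participant who can query only the effect of perturbing her own record thus learns all the other records.

## 5 Reconstruction for ReLU networks

Now let $\sigma$ be the ReLU, the activation studied in [1], and suppose that no preactivation vanishes on the data. Put
$$m=m_1,\qquad \tilde x_i=(1,x_i),\qquad \hat x_i=\tilde x_i/\|\tilde x_i\|,\qquad \delta_i=\delta^{(1)}(x_i).$$
The projection of $N$ onto the first-layer biases and weights is $N_1=\operatorname{span}\{\delta_i\otimes\tilde x_i\}$.

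### 5.1 A toy example

Let $f(u)=\sigma(u)+\sigma(u-3/2)$ fit two unknown samples. Suppose $N_1$ is given by the basis
$$A=\begin{pmatrix}2&3\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&2\end{pmatrix},$$
with biases in the first column and weights in the second. Since $\det(\xi A+\zeta B)=\xi^2-\zeta^2$, the rank-one directions are $A-B$ and $A+B$. Their nonzero rows are multiples of $(1,1)$ and $(1,2)$. The samples are therefore $(1,1)$ and $(2,5/2)$.

### 5.2 Deep ReLU networks

For $\delta=(\delta_1,\dots,\delta_n)$ define
$$\mu(\delta)=\min_{\substack{v_i\perp\hat x_i\\ \sum\|v_i\|^2=1}}\Big\|\sum_i\delta_i\otimes(\hat x_i\wedge v_i)\Big\|,\qquad \nu(\delta)=\max_{\|c\|=1}\Big\|\sum_ic_i\,\delta_i\otimes\hat x_i\Big\|.$$
The exterior product is normalized so that two orthonormal vectors have a product of norm one.

**Theorem 6.** If $\mu(\delta)>0$, the inputs can be computed from $N_1$ in $(md)^{O(1)}$ operations, with probability one. Moreover, if a nonzero matrix $\delta'\otimes z$ makes an angle $\theta<\pi/2$ with $N_1$, then
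$$\min_i\sin\angle(z,\hat x_i)\le\frac{\nu(\delta)}{\mu(\delta)}\tan\theta. \tag{4}$$

Proof: see Appendix C.

Inequality (4) applies to the gradients of any other data set at any other weights. If its first-layer normal space is close to $N_1$, each of its inputs with a nonzero gradient is close, in angle, to a true input.

Let $q_i\in\{0,1\}^m$ be the first-layer activation pattern of $x_i$. The criterion can be checked on these patterns.

**Theorem 7.**

(a) For every $x$, the following holds for a.e. $(W^{(2)},\dots,W^{(H)},a)$ and all values of the other parameters. If each input activates a neuron in every hidden layer and $\mu(q)>0$, then $\mu(\delta)>0$.

(b) For a.e. $x$, we have $\mu(q)>0$ for every pattern $q$ with this property: the samples can be split into $d+1$ classes so that the $q_i$ in the union of any two classes are linearly independent.

(c) Fix $x$ and put $\chi=\|[\hat x_1,\dots,\hat x_n]\|_{\rm op}^2$. Suppose that the matrix $K_{ij}=\frac14+\frac1{2\pi}\arcsin\langle\hat x_i,\hat x_j\rangle$ has least eigenvalue $\lambda>0$. Let $q^0$ be the pattern of a first layer with independent standard Gaussian weights and biases, where
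$$m\ge16\,\chi\lambda^{-1}\log(nd/\eta).$$
With probability at least $1-\eta$, every pattern $q$ that differs from $q^0$ in at most $m\lambda/(16\chi)$ neurons per input satisfies
$$\mu(q)>0,\qquad \nu(q)/\mu(q)\le\sqrt{8\chi/\lambda}.$$

Proof: see Appendix C.

For standard Gaussian inputs with $d\le n\le d^C$, we have $\chi=O(n/d)$ and $\lambda=\Omega_C(1)$ with high probability (Appendix C). So $md\ge C'n\log n$ suffices for exact recovery at any depth, under the conditions of (a). If $H=1$ and all $a_k\ne0$, dividing row $k$ by $a_k$ turns $\delta$ into $q$. In these coordinates, (4) holds with modulus $O(\sqrt{n/d})$.

## 6 Related work

Influence functions [2] and their set-valued version [1] map data perturbations to weight perturbations. To our knowledge, recovery of the data from the tangent space of the solution set has not been studied before.

Haim et al. [4] reconstructed samples from trained weights. Guarantees are known for random features [5, 6] and for two-layer networks with polynomial activations [7]. From one gradient, Wang, Lee and Lei [8] provably recover $\tilde O(d^{1/4})$ samples, and SPEAR [9] treats batches no larger than the width and the input dimension. These works observe a single vector of $\mathbb R^p$. We observe a subspace, which is more information, and reach $n=(1-\varepsilon)p$ rather than the ceiling $p/d$. Reading an input from the ratio of weight and bias gradients is due to Phong et al. [10].

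Algorithm 1 follows the Nullstellensatz approach of Johnston, Lovitz and Vijayaraghavan [11], which extends FOOBI [14] and ends with simultaneous diagonalization [22]. Our contribution is its analysis. The counting bound of [11] for general varieties would give about $p/(4H)$ samples at equal widths. For a single block with freely varying factors, Dastidar, Weicht and Wein [12] improved the fraction from $1/4$ to $1/2$. Derksen, Johnston and Lovitz [13] reached $1-\varepsilon$ for certifying that a subspace contains no rank-one matrix, and [12] lists the planted case as open. Theorem 4 reaches $1-\varepsilon$ for many blocks with arbitrary analytic dependence among the factors, as long as the family spans. Its use of permutation symmetry is in the spirit of algebraic shifting [21].

Theorem 2(a) is a real analytic form of the generalized trisecant lemma (see [17]). The algorithm of Theorem 6 is a low-degree case of normal form methods [15]. Theorem 7(b) uses a coordinate specialization, as does [12]. Theorem 7(c) adapts the matrix Chernoff argument used for neural tangent kernels [20].

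## 7 Conclusion

The flat directions of a trained network determine its training set once the solution set has dimension slightly above $d$, after discounting directions that do not affect the network function. For smooth deep networks, any fixed fraction of spare parameters makes reconstruction possible in polynomial time. In exact arithmetic, releasing a set-valued sensitivity analysis therefore amounts to releasing the data.

The results have limits. Theorem 1 has a large exponent and no quantitative noise bound. Theorem 3 concerns almost all real labels. The ReLU results use only the first layer, and their explicit modulus is proved for one hidden layer. Vector outputs and shared weights remain open.

## Appendix A

This appendix proves Theorems 4 and 1. We repeatedly use that a nonzero real analytic function on Euclidean space has a null zero set. In particular, an analytic matrix attains its maximal rank almost everywhere.

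**Lemma 8.** Let $\gamma:\mathbb R^d\to V$ be analytic with values spanning $V$, and let $V_0\subset V$ be a subspace. For a.e. $(u_1,\dots,u_k)$,
$$\dim\big(V_0+\operatorname{span}\{\gamma(u_i)\}\big)=\min(\dim V,\ \dim V_0+k).$$

*Proof.* A proper subspace is annihilated by a nonzero linear form, whose composition with $\gamma$ is a nonzero analytic function. So $\gamma(u)$ avoids that subspace for a.e. $u$. Induct on $k$ and apply Fubini's theorem. ∎

### Proof of Theorem 4

Write $\gamma_i=\gamma(x_i)$. Since $n\le P$, Lemma 8 gives their independence. Each $t_i$ is then the restriction of a linear form on $V$. Every $F\in I$ vanishes at each $\gamma_i$, so no element of $I(x)$ contains a pure power $t_i^s$. We must show that all other monomials belong to $I(x)$.

*Step 1: the codimension of $I$.* Modulo the minors, a monomial in one block depends only on its multiset of row indices and its multiset of column indices. Put $Q_h=(A_h+s)(B_h+s)$. Summing over $s_1+\dots+s_H=s$,
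$$\operatorname{codim}I\le\sum\prod_h\binom{A_h+s_h-1}{s_h}\binom{B_h+s_h-1}{s_h}\le\sum\prod_h\frac{Q_h^{s_h}}{(s_h!)^2}.$$
By the multinomial theorem and Cauchy–Schwarz, the last sum is at most
$$\Big(\sum\prod_h\frac{Q_h^{s_h/2}}{s_h!}\Big)^2=\frac{(\sum_h\sqrt{Q_h})^{2s}}{(s!)^2}\le\frac{(H\sum_hQ_h)^s}{(s!)^2}.$$
Using (3) and $s!\ge(s/e)^s$, we obtain
$$\operatorname{codim}I\le\frac{(P-n)^s}{s!}<\binom{P-n+s}{s}. \tag{5}$$

*Step 2: squarefree monomials.* Write $t_T=\prod_{i\in T}t_i$. We claim that $t_T\in I(x)$ for all $T\subset[n]$ of size $s$, for a.e. $x$. We may assume $n\ge s$.

The space $I(x)$ is the range of an analytic matrix. Comparing its generic rank with that of the matrix augmented by $t_T$ shows that $t_T\in I(x)$ either holds a.e. or fails a.e. Permuting the samples shows that the same alternative holds for all $T$.

Suppose that it fails a.e. Then we can choose $P$ inputs $x_1,\dots,x_P$ with two properties:

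- The vectors $\gamma_1,\dots,\gamma_P$ form a basis of $V$. Let $t_1,\dots,t_P$ be the coordinates in this basis.
- For every $s$-subset $T$ of $\{n-s+1,\dots,P\}$, no element of $I$ restricts to $t_T$ on the span of the $n$ vectors indexed by $[n-s]\cup T$.

There are $\binom{P-n+s}{s}$ such sets $T$. By (5), some nonzero combination $\sum_Tc_Tt_T$ lies in $I$. Choose $T$ with $c_T\neq0$ and set all variables outside $[n-s]\cup T$ to zero. Only $c_Tt_T$ survives, contradicting the second property.

*Step 3: quadratic relations.* Fix $T\subset[n]$ with $2\le|T|<s$. Call $t_l$ an *outside variable* if $l\notin T$. Let $R_T$ be the span of the restricted $2\times2$ minors and of the products of two distinct outside variables. We claim that, for a.e. $x$,
$$t_it_j\in R_T\qquad\text{for all distinct }i,j\in T. \tag{6}$$

The values of each $\alpha_h$ span $\mathbb R^{A_h}$, since otherwise $\gamma$ would not span $V$. The same holds for $\beta_h$. By Lemma 8 we may assume that the families $(\alpha_h(x_i))_{i\in T}$ and $(\beta_h(x_i))_{i\in T}$ are independent. In each block choose dual families $(\phi_i)_{i\in T}$ and $(\psi_i)_{i\in T}$.

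For a block $h$, write $[\phi,\psi]$ for the linear form $v\mapsto\phi^\top v_h\psi$ on $V$. Call this form *admissible* if $\phi\perp\alpha_h(x_i)$ and $\psi\perp\beta_h(x_i)$ for all $i\in T$. The admissible forms of all blocks span a space $\mathcal A$. It depends only on $(x_i)_{i\in T}$ and has dimension at least $n$ by (3). Apply Lemma 8 to the image of $\gamma$ in $\mathcal A^*$. For a.e. choice of the remaining inputs, evaluation at $(\gamma_l)_{l\notin T}$ maps $\mathcal A$ onto $\mathbb R^{n-|T|}$. Thus every outside variable is the restriction of an element of $\mathcal A$.

For $i\in T$ and an admissible $[\phi,\psi]$, consider the quadric
$$[\phi_i,\psi_i][\phi,\psi]-[\phi_i,\psi][\phi,\psi_i]$$
in the same block. It is a linear combination of minors. On $\sum_lt_l\gamma_l$, the form $[\phi_i,\psi_i]$ equals $t_i$ plus a combination of outside variables. The other three forms involve only outside variables. The quadric therefore restricts to $t_i[\phi,\psi]$ plus a quadric in outside variables. The latter has no square terms, because minors vanish at every $\gamma_l$. Taking linear combinations gives
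$$t_it_l\in R_T\qquad(i\in T,\ l\notin T). \tag{7}$$

Now let $i,j\in T$ be distinct, and consider in any block
$$[\phi_i,\psi_i][\phi_j,\psi_j]-[\phi_i,\psi_j][\phi_j,\psi_i].$$
It restricts to $t_it_j$ plus squarefree terms that each contain an outside variable. Together with (7), this proves (6).

*Step 4: all remaining monomials.* We use downward induction on the number of distinct variables in a degree-$s$ monomial. Step 2 covers $s$ variables.

Let a monomial have support $T$ with $2\le|T|<s$. Some $t_i$ occurs in it at least twice. Choose $j\in T\setminus\{i\}$ and write the monomial as $t_it_j\,\omega$. Then $\omega$ contains every variable of $T\setminus\{j\}$. By (6), modulo $I(x)$ the monomial is a combination of terms $t_kt_l\,\omega$ with distinct $k,l\notin T$. Each of these has at least $|T|+1$ distinct variables, so it lies in $I(x)$ by induction. ∎

### The core gradients span

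**Lemma 9.** Let Assumption 1 hold and let all hidden widths be at least $3$. For a.e. $w$, the derivatives of $f(\cdot,w)$ with respect to the entries of the core blocks are linearly independent functions.

*Proof.* Independence is witnessed by a determinant of values at finitely many inputs, and this determinant is analytic in $w$. It therefore suffices to construct one suitable $w$. We use the two spare neurons of each hidden layer as a *carrier* and a *collector*. All connections not described are zero.

The carriers compute $\kappa_h=\sigma(\kappa_{h-1})$, starting from the first input coordinate $\kappa_0=u_1$. Each $\kappa_h$ is a nonconstant analytic function of $u_1$. Choose an affine function $\ell_h$ of $\kappa_{h-1}$ whose range contains $[-4,-1]$. Core neuron $k$ of layer $h$ computes
$$u^{(h)}_k=\sigma(\tau_{hk}\ell_h),$$
where $\tau_{hk}>0$ is chosen below.

Fix $\zeta$ with $\sigma'(\zeta)\ne0$. Give the collectors the preactivations
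$$\zeta_1=\zeta,\qquad \zeta_{h+1}=\zeta+\sigma(\zeta_h)-\sigma(\zeta)+\eta\sum_{k\text{ core}}u_k^{(h)},$$
and let $f=\sigma(\zeta_H)+\eta\sum_{k\text{ core}}u_k^{(H)}$. For core units $k,j$,
$$\frac{\partial f}{\partial W^{(h)}_{kj}}=\eta\Big(\prod_{h'>h}\sigma'(\zeta_{h'})\Big)\,\sigma'(\tau_{hk}\ell_h)\,u_j^{(h-1)}.$$
As $\eta\to0$, the product in parentheses tends pointwise to a nonzero constant. The core outputs do not depend on $\eta$. By continuity of a witnessing determinant, it is enough to make the functions
$$\sigma'(\tau_{hk}\ell_h)\,u_j^{(h-1)} \tag{8}$$
linearly independent.

Choose the $\tau_{hk}$ one at a time, in order of layers. Assume inductively that the core outputs of layer $h-1$ are independent, as they are for $h=1$. Let $\mathcal Z$ be their span, and let $\mathcal E$ be the span of the functions (8) chosen so far.

Take closed balls $\mathcal B_1\subset\{-2<\ell_h<-1\}$ and $\mathcal B_2\subset\{-4<\ell_h<-3\}$ of positive radius. The suprema over these balls are norms on the finite-dimensional space $\mathcal E+\mathcal Z$ of analytic functions. Hence they are equivalent, with some constant $C$. If $\varphi=\sigma'(\tau\ell_h)z\in\mathcal E$ for a nonzero $z\in\mathcal Z$, then
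$$\min_{[-2\tau,-\tau]}|\sigma'|\ \|z\|_{\mathcal B_1}\le\|\varphi\|_{\mathcal B_1}\le C\|\varphi\|_{\mathcal B_2}\le C^2\max_{[-4\tau,-3\tau]}|\sigma'|\ \|z\|_{\mathcal B_1}.$$
Assumption 1 rules this out for large $\tau$. Choosing such a value for $\tau_{hk}$ preserves independence.

Once layer $h$ is complete, the functions $\sigma'(\tau_{hk}\ell_h)$ are independent, by (8) with $j$ fixed. Differentiating a linear relation among the $u_k^{(h)}$ with respect to $u_1$ shows that these are independent too. This completes the induction. ∎

### Proof of Theorem 1

Fix $w$ as in Lemma 9, and let $\gamma$ be the projection of $g$ onto the core blocks. By (2) and Lemma 9, it has the form required in Theorem 4 and its values span. The block sizes satisfy $A_h=m_h-2$ and $m_{h-1}-2\le B_h\le m_{h-1}$.

We check (3). Put $m_*=\min_{0\le h\le H}m_h$ and $p_0=\sum_hm_hm_{h-1}$. Then $8\le s\le9H/\varepsilon$, so $m_*\ge6s/\varepsilon$. Also $p_0\le p\le p_0(1+3/m_*)$. Hence
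$$\sum_h(A_h-s)(B_h-s)\ge p_0\Big(1-\frac{2s+4}{m_*}\Big)\ge p\Big(1-\frac{2s+7}{m_*}\Big)\ge\Big(1-\frac\varepsilon2\Big)p .$$
This gives the first condition, and also $P-n\ge\varepsilon p/2$. The second condition follows from
$$s(P-n)\ge4Hp\ge eH(7/6)^2p\ge eH\sum_h(A_h+s)(B_h+s).$$

So Theorem 4 applies for a.e. $x$. Define $\xi^{(i)}$ by $E\xi^{(i)}=g_i$, and let $\Xi$ be the invertible matrix with these columns. In the coordinates $\xi=\Xi t$, the products of Step 1 of the algorithm span $I(x)$. Its annihilator $\mathcal L$ is spanned by the coefficient functionals of $t_1^s,\dots,t_n^s$. These are the evaluations at $\xi^{(1)},\dots,\xi^{(n)}$.

Let $\Lambda$ and $\Lambda'$ have coefficients $c_i$ and $c_i'$ in this basis. Almost surely,
$$M=\Xi\operatorname{diag}\big(c_i\,\ell(\xi^{(i)})^{s-2}\big)\Xi^\top$$
is invertible, and $M'M^{-1}=\Xi\operatorname{diag}(c_i'/c_i)\Xi^{-1}$ has distinct eigenvalues. Step 4 thus finds each $g_i$ up to scale. Lemma 9 implies $\delta^{(1)}\not\equiv0$, so $\delta^{(1)}(x_i)\ne0$ for a.e. $x$. By (2), the output is $x_i$.

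The linear system in Step 2 has at most $p^s$ equations and $p^s$ unknowns, which gives the running time. The exceptional pairs $(x,w)$ are described by rank conditions on analytic matrices. They form a Borel set, which is null by Fubini's theorem. ∎

## Appendix B

### Proof of Theorem 2

Let $V=\operatorname{span}g(\mathbb R^d)$ and
$$\Theta(u)=\operatorname{span}\{g(u),\partial_1g(u),\dots,\partial_dg(u)\}.$$
Since $\nabla_uf=W^{(1)\top}\delta^{(1)}$ and $f$ is nonconstant, some $\delta^{(1)}_k$ is nonzero on an open set $\Omega$ of full measure. On $\Omega$, the vector $g(u)/\delta_k^{(1)}(u)$ has $(1,u)$ among its coordinates. Hence $\dim\Theta(u)=d+1$ there.

The $a_0$ coordinate of $g$ equals $1$. So $g$ never vanishes, and $g(u')\in\mathbb Rg(u)$ with $u\in\Omega$ forces $u'=u$. By Lemma 8, for a.e. $x$ and every $i$,
$$\dim N=\min(r,n),\qquad \dim(\Theta(x_i)+N)=\min(r,n+d). \tag{9}$$

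(a) If $x\in\Omega^n$ and $g(u)=\sum_ic_ig(x_i)$ with $u\notin\{x_1,\dots,x_n\}$, then at least two $c_i$ are nonzero. By symmetry, it suffices to assume $n\ge2$ and show that the set
$$\Big\{(x,u,c):g(u)=\sum_ic_ig(x_i),\ c_1c_2\ne0\Big\}$$
projects to a null set of $x$.

This set is an open part of a real analytic set, so it is a countable union of smooth manifolds. If its projection is not null, Sard's theorem gives a point of one of these manifolds at which the projection is a submersion. We then obtain smooth solutions $u(x),c(x)$ on an open set of $x$. Differentiating with respect to $x_i$ gives
$$c_i\,Dg(x_i)\equiv Dg(u)\,\partial_{x_i}u\pmod N .$$
Thus $\Theta(x_1)$ and $\Theta(x_2)$ both lie in $N+\operatorname{im}Dg(u)$. On this open set,
$$\dim\big(\Theta(x_1)+\Theta(x_2)+N\big)\le n+d. \tag{10}$$

On the other hand, fix $x_1\in\Omega$ and let $\bar g$ be $g$ modulo $\Theta(x_1)$. Its values span a space of dimension $r-d-1\ge2$. If $\bar g$ and its first derivatives were everywhere collinear, $\bar g$ would have constant direction on a ball. By analyticity its values would then span only a line. So $\dim(\Theta(x_1)+\Theta(x_2))\ge d+3$ for a.e. $x_2$. By Lemma 8, adding $g(x_3),\dots,g(x_n)$ raises the dimension to at least $\min(r,n+d+1)=n+d+1$ almost everywhere. This contradicts (10).

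(b) The derivative of $N$ in the direction $\Delta x$ is the linear map $N\to V/N$ that sends $g_i$ to $Dg(x_i)\Delta x_i$. By (9), it vanishes only if $\Delta x=0$. An immersion is locally bi-Lipschitz.

(c) Suppose $r-d<n\le r$. By (9), the map $u\mapsto g(u)\bmod N$ is a submersion into $V/N$ at $x_1$. Its zero set near $x_1$ is a manifold of dimension $d-(r-n)\ge1$. Moving $x_1$ slightly along it leaves $N$ unchanged. If $n>r$, then $N=V$ on a neighborhood of $x$. In both cases, label the new inputs by $f(\cdot,w)$. ∎

### Proof of Theorem 3

We may take $Z$ to be Borel. For a.e. $x$, the section $Z_x$ is null. Fix such an $x$, and put $F(w)=(f(x_i,w))_{i\le n}$.

(a) By Sard's theorem, a.e. $y$ is a regular value of $F$. Cover the regular points by countably many charts whose first $n$ coordinates are $F$. Fubini's theorem in each chart shows that $Z_x\cap S(x,y)$ is null in $S(x,y)$ for a.e. $y$.

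(b) For such $y$, the set $S=S(x,y)$ is a manifold of equilibria, and the Hessian $J^\top J/n$ is positive definite on its normal spaces. We use the following result [18]: near any point of a manifold of equilibria of a smooth flow with transversally contracting linearization, the map sending a point to its limit is a $C^1$ retraction onto the manifold.

Such a retraction is a submersion near $S$. Hence $S$ is covered by countably many open sets, in each of which the points with limit in $Z_x$ form a null set. A trajectory converging to a point of $S$ lies in one of these open sets at some integer time. The flow map at that time is a diffeomorphism between open sets, so it pulls null sets back to null sets. A countable union finishes the proof. ∎

### Proof of Corollary 5

In each case we obtain a basis of $N$ and apply Theorem 1. For a.e. $(x,w)$, the $g_i$ are independent and all $\nabla_uf(x_i,w)$ are nonzero.

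(a) The Hessian has range $N$, so $n$ random vectors in its image almost surely span $N$.

(b) With $c$ as in (1), we have $\nabla_x\nabla_wL\,\Delta x=J^\top c/n$. Thus $\Delta w=-J^\dagger c$. The map $\Delta x\mapsto c$ is onto $\mathbb R^n$, and $J^\dagger$ has range $N$.

(c) Let $\Pi$ be the orthogonal projection onto $N'=\operatorname{span}\{g_2,\dots,g_n\}$, and put $\rho(u)=f(u,w)-y_1$. For a.e. $u$, both $\rho(u)$ and $g(u)-\Pi g(u)$ are nonzero. The update for replacing $x_1$ by $u$ is then
$$\Delta w=-\rho(u)\,\frac{g(u)-\Pi g(u)}{\|g(u)-\Pi g(u)\|^2}.$$
The observer can therefore compute $\Pi g(u)=g(u)+\rho(u)\Delta w/\|\Delta w\|^2$. The analytic map $\Pi g$ spans $N'$, since it takes the values $g_2,\dots,g_n$. By Lemma 8, $n-1$ random values of it span $N'$. Adding the known vector $g_1$ gives $N$. ∎

## Appendix C

### Proof of Theorem 6

Put $G_i=\delta_i\otimes\tilde x_i$. The condition $\mu(\delta)>0$ says that
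$$\sum_i\delta_i\otimes(\tilde x_i\wedge v_i)=0\quad\Longrightarrow\quad v_i\in\mathbb R\tilde x_i\text{ for all }i. \tag{11}$$
If $\sum_ic_iG_i=0$, take the exterior product of the second factor with a vector parallel to no $\tilde x_i$. Then (11) gives $c=0$. So the $G_i$ are independent, and in particular the inputs are distinct.

By linear algebra, compute the space $\mathcal P$ of tensors in $N_1\otimes\mathbb R^{d+1}$ that are symmetric in their last two factors. By (11), it has the basis $G_i\otimes\tilde x_i$. Let $C_\ell:\mathcal P\to N_1$ contract the last factor with $\ell$. For $e_0=(1,0,\dots,0)$, the map $C_{e_0}$ is invertible, and
$$C_\ell C_{e_0}^{-1}G_i=\langle\ell,\tilde x_i\rangle G_i .$$
For Gaussian $\ell$ these eigenvalues are almost surely distinct. The eigenvectors give the $G_i$ up to scale, and hence the $x_i$.

For (4), normalize $\|\delta'\|=\|z\|=1$ and write
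$$\delta'\otimes z=\sum_ic_i\,\delta_i\otimes\hat x_i+R,\qquad R\perp N_1 .$$
Then $\|R\|=\sin\theta$ and $\nu(\delta)\|c\|\ge\cos\theta$. Take the exterior product of the second factor with $z$. This operation has norm at most one and annihilates the left side. Therefore
$$\sin\theta\ge\Big\|\sum_i\delta_i\otimes(\hat x_i\wedge c_iz)\Big\|\ge\mu(\delta)\,\|c\|\min_i\sin\angle(z,\hat x_i).$$
Combining the two inequalities gives (4). ∎

### Proof of Theorem 7

For nonzero $z_i\in\mathbb R^{d+1}$, the linear map
$$\mathcal M(\delta,z):(v_i)_i\longmapsto\sum_i\delta_i\otimes(z_i\wedge v_i)$$
has rank at most $nd$. For $z_i=\tilde x_i$, its rank is $nd$ exactly when $\mu(\delta)>0$.

(a) Fix one of the finitely many systems of activation patterns, with diagonal activation matrices $D_i^{(h)}$. Then
$$\delta_i=D_i^{(1)}W^{(2)\top}D_i^{(2)}\cdots W^{(H)\top}D_i^{(H)}a$$
is a polynomial in the upper weights. Substitute $1$ for every entry of these weights. The substitution is formal and need not realize the patterns. It gives $\delta_i=\pi_iq_i$, where $\pi_i>0$ is the product of the numbers of active neurons in layers $2,\dots,H$.

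Nonzero factors $\pi_i$ do not change the rank of $\mathcal M$. So if $\mu(q)>0$, some minor of order $nd$ is a nonzero polynomial in the upper weights. Discard its zero set, for each system of patterns.

(b) Number the classes $0,\dots,d$, and put $z_i=e_k$ when sample $i$ is in class $k$. The coefficient of $e_k\wedge e_l$ in $\mathcal M(q,z)v$ is
$$\sum_{i\in\text{class }k}v_{il}\,q_i-\sum_{i\in\text{class }l}v_{ik}\,q_i .$$
By the independence hypothesis, all these coefficients vanish only if every $v_i$ is parallel to $z_i$. So some minor of order $nd$ is a nonzero polynomial in $z$. It is homogeneous in each $z_i$, and therefore remains nonzero after the substitution $z_i=(1,x_i)$. Discard its zero set for each of the finitely many patterns $q$.

(c) For any vectors $v_i$,
$$\Big\|\sum_i\hat x_i\wedge v_i\Big\|^2\le2\Big\|\sum_i\hat x_iv_i^\top\Big\|_F^2\le2\chi\sum_i\|v_i\|^2. \tag{12}$$
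On the $nd$-dimensional space $\bigoplus_i\hat x_i^\perp$, neuron $k$ defines the quadratic form $\|\sum_iq^0_{ik}\,\hat x_i\wedge v_i\|^2$. These forms are independent and positive semidefinite, with norm at most $2\chi$ by (12). Since $\mathbb E[q^0_{ik}q^0_{jk}]=K_{ij}$, each has expectation
$$\sum_{i,j}K_{ij}\langle\hat x_i\wedge v_i,\hat x_j\wedge v_j\rangle\ge\lambda\sum_i\|v_i\|^2 .$$

We use the matrix Chernoff bound [19]: if independent positive semidefinite $D\times D$ matrices have norm at most $R$, and their expected sum has least eigenvalue at least $t$, then their sum has least eigenvalue below $t/2$ with probability at most $De^{-t/(8R)}$. It gives $\mu(q^0)^2\ge m\lambda/2$ with probability at least $1-\eta$.

For $q$ as in the statement, (12) gives
$$\sum_k\Big\|\sum_i(q_{ik}-q^0_{ik})\,\hat x_i\wedge v_i\Big\|^2\le2\chi\sum_i\|q_i-q_i^0\|^2\|v_i\|^2\le\frac{m\lambda}8\sum_i\|v_i\|^2 .$$
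By the triangle inequality, $\mu(q)\ge\sqrt{m\lambda/2}-\sqrt{m\lambda/8}=\sqrt{m\lambda/8}$. Each neuron contributes at most $\chi$ to $\nu(q)^2$, so $\nu(q)^2\le m\chi$. This proves (c). ∎

**Gaussian inputs.** Let $x_i\sim\mathcal N(0,I_d)$ be independent, with $d\le n\le d^C$. With probability tending to one as $d\to\infty$, all $\|\tilde x_i\|^2$ are at least $d/2$, the matrix $[\tilde x_1,\dots,\tilde x_n]$ has norm $O(\sqrt n)$, and $|\langle\hat x_i,\hat x_j\rangle|=O(\sqrt{\log n/d})$ for $i\ne j$. The first two facts give $\chi=O(n/d)$.

Fix an odd integer $k>2C$. By the third fact and diagonal dominance, the entrywise $k$-th power of the Gram matrix of the $\hat x_i$ has least eigenvalue at least $1/2$ for large $d$. All entrywise powers of a Gram matrix are positive semidefinite, and the odd Taylor coefficients of $\arcsin$ are positive. Hence $\lambda=\Omega_C(1)$.
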